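\documentclass{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}

\begin{document}

\title[Multilevel DDP with cut selection]{Multilevel Dual Dynamic Programming with cut selection: convex quadratic programs of bounded treewidth in strongly polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dual Dynamic Programming with cut selection stops after finitely many iterations on linear programs, but with quadratic costs it may converge only in the limit. We describe a multilevel variant with piecewise quadratic cuts and a new cut selection rule. When the number of variables per stage is fixed, it solves dynamic programs with convex quadratic costs and linear constraints exactly. The number of operations is polynomial in the horizon and the number of constraints, with a bound that does not depend on the coefficients. More generally, we show that convex quadratic programs and monotone linear complementarity problems of any fixed treewidth can be solved in deterministic strongly polynomial time. The degree of the polynomial grows linearly with the treewidth, and the constants make the result a theoretical one.
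\end{abstract}

\maketitle

\section{Introduction}

Dual Dynamic Programming (DDP), the deterministic version of the method of \cite{pereira}, solves a convex multistage problem by replacing each cost-to-go function with a maximum of affine minorants, or cuts. Since cuts accumulate, implementations select some of them. The Level 1 rule \cite{matos} and the Territory algorithm \cite{pfeiffer} keep those that are highest at some trial point. Guigues \cite{guigues} introduced a limited memory version of Level 1. For all three rules he established asymptotic convergence on convex problems and finite convergence on linear programs; see \cite{bandarra} for stochastic linear programs. Iteration bounds for DDP and its stochastic versions came later \cite{lan,zhangsun,barros,leclere}. They concern approximate solutions and depend on the accuracy and on the size of the coefficients.

The gap between the linear and the nonlinear results of \cite{guigues} is real. If the first stage decision lies in $[-1,2]$ and has no cost, and the cost-to-go function is $x^2$, then DDP started at $-1$ visits $-1,2,\frac12,-\frac14,\frac18,\ldots$ and never reaches the solution. With quadratic costs and linear constraints, the cost-to-go functions are piecewise quadratic and can be computed in full \cite{bemporad}. However, they can have exponentially many pieces, already with linear costs and two variables per stage \cite{abgj,kaul}. We ask whether cut selection can control this growth well enough to give an \emph{exact} solution with an effort that is \emph{polynomial in the horizon, whatever the data}.

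The question is one of strong polynomiality. An algorithm is strongly polynomial if its number of arithmetic operations, comparisons and bookkeeping steps is polynomial in the number of variables and constraints, and if on rational data it handles only numbers of polynomial encoding length. Convex quadratic programming is polynomial in the bit model \cite{ktk}. Strongly polynomial algorithms are known for a fixed number of variables \cite{megiddo}. For separable costs they are known with a fixed number of coupling constraints \cite{megiddotamir}, with network flow constraints \cite{vegh}, and with constraint matrices having small integer entries \cite{cui}. Box-constrained problems whose Hessian has treewidth one are solved in \cite{delpia}, even without convexity. For linear programs, small treewidth yields fast approximate algorithms \cite{dly}, bounded dual treedepth yields strongly polynomial ones \cite{cehrw}, and the recent preprint \cite{splp} gives a strongly polynomial algorithm for the general case. We know of no published strongly polynomial algorithm for convex quadratic programs of bounded treewidth, or for constrained linear-quadratic control in fixed dimension.

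Our contribution is such an algorithm. We prove (Theorem \ref{thm:main}) that
\begin{quote}
\emph{for every fixed $w\ge1$, convex quadratic programs with linear constraints whose Karush--Kuhn--Tucker (KKT) matrix has a graph of treewidth at most $w$ can be solved by a deterministic strongly polynomial algorithm. It uses $C(w)\,\nu^{O(w)}$ operations, where $\nu$ counts the variables and the constraints.}
\end{quote}
No strict convexity, nondegeneracy, boundedness or recourse assumption is made. The theorem covers multistage problems with a fixed number of variables per stage, on a line or on a scenario tree, and it extends to monotone linear complementarity problems. The proof does not use \cite{splp}.

The method is not classical DDP. Cuts are attached to nested blocks of stages, so that the recursion is shallow, and there are two further ingredients.

First, a cut is a small cone of multipliers, and defines a convex piecewise quadratic minorant. Finitely many cuts of bounded description then carry all the information of one level to the next. Intersections of such cuts are described by quadratic inequalities, yet we show that trial points in them can be computed by linear algebra alone (Lemma \ref{lem:forward}).

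Second, a block cannot tell which of its trial points are informative. We run several copies of its selection procedure on different subsequences of these points. We show that polylogarithmically many copies at a time, indexed by a thinned set of trial points, are enough (Lemmas \ref{lem:counts} and \ref{lem:track}).

Several tools are borrowed. The doubling of weights is Clarkson's \cite{clarkson}. Nets come from \cite{hw}, and centerpoints are classical \cite{matousek}. Classifying halfspaces by their trace on a net is used in \cite{bkms} for linear feasibility problems shared by two parties. Running copies of a learner on guessed subsequences is an idea from online learning \cite{bps}, and our dyadic windows follow \cite{bentley}.

Section \ref{sec:tools} collects three subroutines. Section \ref{sec:problem} states the problems and assumptions, and Section \ref{sec:algo} gives the algorithm. Section \ref{sec:regular} analyzes it on regularized problems and Section \ref{sec:general} deduces the general case. Applications are in Section \ref{sec:appl}.

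Our notation is as follows.
\par - $[k]=\{1,\ldots,k\}$, and $\triangle$ is the symmetric difference.
\par - $x_J$ is the subvector of $x$ indexed by $J$.
\par - $\cone\Gamma$ is the convex cone generated by $\Gamma$, with $\cone\emptyset=\{0\}$.
\par - $\log$ is the logarithm in base 2.
\par - Constants in $O(\cdot)$ are absolute, while those in $O_D(\cdot)$ may depend on $D$.

\section{Three geometric subroutines}\label{sec:tools}

The first subroutine is a constructive form of Helly's theorem, which says that finitely many convex sets in $\R^d$ have a common point if any $d+1$ or fewer of them do.

\begin{lemma}\label{lem:helly}
Let $\omega_1,\ldots,\omega_m\in\R^d$ with $d\geq 1$. Let $\mathcal A$ be a nonempty family of subsets of $[m]$, any $d+1$ or fewer of which have a common element. A point of $\bigcap_{A\in\mathcal A}\conv\{\omega_i:i\in A\}$ can be found in $|\mathcal A|(m+1)^{O(d^2)}$ operations. It is obtained from one linear system of order at most $(d+1)^2$, formed from at most $d(d+1)$ of the $\omega_i$.
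\end{lemma}
\begin{proof}
The intersection is compact, and nonempty by Helly's theorem. Let $\omega$ be one of its extreme points. For each $A$, the point $\omega$ is in the relative interior of a simplex with vertices in $\{\omega_i:i\in A\}$. The affine hulls of these simplices meet only at $\omega$, since otherwise a short segment centered at $\omega$ would lie in all the simplices. Choosing successively hulls that lower the dimension of the intersection, we find at most $d$ of them that meet only at $\omega$.

It is therefore enough to try every collection of at most $d$ affinely independent sets of points. When their affine hulls meet in a single point, we test its membership in each convex hull by trying all simplices.
\end{proof}

The other two subroutines are standard.

\begin{lemma}\label{lem:signs}
Given $m$ linear forms on $\R^d$, the vector of their signs takes at most $(2m+1)^d$ values, which can be listed in $(m+d)^{O(d)}$ operations.
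\end{lemma}
\begin{proof}
Add the forms one at a time. A new nonzero form splits the region of a sign vector only if its kernel meets that region, and then into at most three parts. The maximal count thus satisfies $\kappa(m,d)\le\kappa(m-1,d)+2\kappa(m-1,d-1)$, which gives the bound. To test an extended sign vector, replace $>0$ and $<0$ by $\ge1$ and $\le-1$. If this system is feasible, one of its solutions is determined by $d$ equations chosen among its constraints and the equations setting a coordinate to zero. We try all choices.
\end{proof}

\begin{lemma}\label{lem:net}
Give positive weights to the elements of a finite set, and let $\mathcal F$ be a nonempty list of subsets. For $0<\eta<1$, one can find in polynomial time at most $1+\eta^{-1}\ln|\mathcal F|$ elements such that every member of $\mathcal F$ carrying more than a fraction $\eta$ of the total weight contains one of them.
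\end{lemma}
\begin{proof}
By averaging, some element lies in more than a fraction $\eta$ of the heavy members not yet met. Choose it and repeat. After $s$ choices at most $|\mathcal F|(1-\eta)^s$ of them remain.
\end{proof}

\section{Problem formulation}\label{sec:problem}

Our model problem is
\begin{equation}\label{eq:dp}
\min_{x_1,\ldots,x_T\in\R^n}\ \Big\{\sum_{t=1}^T c_t(x_t,x_{t-1})\;:\;A_tx_t+B_tx_{t-1}\le b_t,\ t=1,\ldots,T\Big\},
\end{equation}
where $x_0$ is given and each $c_t$ is a convex polynomial of degree at most two. Equations are written as pairs of inequalities. This is an instance of
\begin{equation}\label{eq:qp}
\min_x\ \big\{\tfrac12x^\top Px+c^\top x\;:\;Ax\le b\big\}.
\end{equation}
The \emph{KKT graph} of \eqref{eq:qp} has a vertex for each variable and each constraint; let $\nu$ be the number of vertices. Distinct variables $j,j'$ are adjacent if $P_{jj'}\ne0$, and constraint $i$ is adjacent to variable $j$ if $A_{ij}\neq0$.

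A tree decomposition of a graph is a tree of vertex sets, called bags, such that each edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Its width is the largest size of a bag minus one. The treewidth is the least possible width. We assume:
\begin{itemize}
\item[(H1)] (a) $P$ is symmetric and positive semidefinite.\\
(b) The KKT graph has treewidth at most $w$, where $w\geq 1$.
\end{itemize}

The algorithm works on \emph{regularized problems}, to which Section \ref{sec:general} reduces \eqref{eq:qp}. They have the form
\begin{equation}\label{eq:reg}
F^*=\min_x\ \sum_{i=1}^M f_i(x_{J_i}),\qquad f_i(x_{J_i})=\max_{\lambda_i\ge0}L_i(x_{J_i},\lambda_i),
\end{equation}
where each $\lambda_i$ is a scalar and the sets $J_i$ cover the variables. We write $L(x,\lambda)=\sum_iL_i(x_{J_i},\lambda_i)$.

A \emph{hierarchy} is a rooted tree whose leaves are the terms $1,\ldots,M$. Let $I_v$ be the set of terms below node $v$. The \emph{state variables} $J_v$ of an inner node $v$ are the variables that belong both to some $J_i$ with $i\in I_v$ and to some $J_i$ with $i\notin I_v$. The state variables of leaf $i$ are $J_i$. We assume:
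\begin{itemize}
\item[(H2)] (a) Each $L_i$ is a polynomial of degree two, strongly convex in $x_{J_i}$ and strongly concave in $\lambda_i$.\\
(b) A binary hierarchy of height at most $\Lambda$ is given, with $|J_v|\le D-2$ for every node $v$.
\end{itemize}

\noindent\textbf{Comments on the assumptions.} Problem \eqref{eq:dp} satisfies (H1) with $w=2n$; see Section \ref{sec:appl}. For that problem, one should think of a node as an interval of stages whose state variables are those at its two ends. Then $D=O(n)$ and $\Lambda$ is logarithmic in the size of the problem. Note that $M\le2^\Lambda$.

\medskip
For a node $v$ of any hierarchy, $z\in\R^{J_v}$ and $\lambda\in\R^{I_v}$, put
$$
\cQ_v(z)=\min_{x:\,x_{J_v}=z}\ \sum_{i\in I_v}f_i(x_{J_i}),\qquad
\Phi_v(z,\lambda)=\min_{x:\,x_{J_v}=z}\ \sum_{i\in I_v}L_i(x_{J_i},\lambda_i).
$$
The value function $\cQ_v$ is finite and strongly convex. The function $\Phi_v$ is a polynomial of degree two, strongly convex in $z$ and strongly concave in $\lambda$. Its coefficients are computed once, by solving a linear system. Clearly $\Phi_v(z,\lambda)\le\cQ_v(z)$ for $\lambda\ge0$.

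Let $v$ be an inner node, let $u$ range over its children, and put $U_v=\bigcup_uJ_u$, which contains $J_v$. A variable that occurs below $u$ and is not in $J_u$ occurs nowhere else. Writing $y_u=y_{J_u}$ and $\lambda_u=\lambda_{I_u}$, we obtain the dynamic programming equations
\begin{align}
\cQ_v(z)&=\min\Big\{\sum_u\cQ_u(y_u):\ y\in\R^{U_v},\ y_{J_v}=z\Big\},\label{eq:bellQ}\\
\Phi_v(z,\lambda)&=\min\Big\{\sum_u\Phi_u(y_u,\lambda_u):\ y\in\R^{U_v},\ y_{J_v}=z\Big\}.\label{eq:bellPhi}
\end{align}

\section{Algorithm}\label{sec:algo}

Assume (H2). Let $K$ be the power of two with $\Lambda\le K^4<16\Lambda$, and let $\ell=\lceil\Lambda/\log K\rceil$. Increasing $\Lambda$ if necessary, we suppose that $\Lambda\ge\Lambda_0(D)$. This threshold is chosen so that $K>72D^2$ and so that the finitely many estimates below that need $K$ large in terms of $D$ are valid.

Insert nodes with a single child above the leaves until all leaves have depth $\ell\log K$. Then keep only the nodes whose depth is a multiple of $\log K$. \emph{From now on we use this hierarchy.} Each node has at most $K$ children and at most $D-2$ state variables. The leaves have height $0$. The root has height $\ell$ and no state variable. Put $R_j=(4K^3)^j$, and note that
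\begin{equation}\label{eq:param}
K^\ell\le2^{2\Lambda},\qquad R_\ell\le K^{4\ell}\le2^{8\Lambda}\le 2^{8K^4}.
\end{equation}

\subsection{Cuts, backward step and forward step}

A \emph{cut} at node $v$ is a set $\Gamma$ of at most $D$ vectors of $\R_+^{I_v}$, called its generators. It defines the finite convex function
$$
\cC_\Gamma(z)=\max_{\lambda\in\cone\Gamma}\Phi_v(z,\lambda)\ \le\ \cQ_v(z).
$$
A \emph{trial point} at $v$ is a pair $(z,\theta)\in\R^{J_v}\times\R$. It \emph{satisfies} $\Gamma$ if $\theta\ge\cC_\Gamma(z)$, and \emph{violates} $\Gamma$ otherwise. The trial points satisfying a cut form a convex set.

For a linearly independent set $B\subset\R_+^{I_v}$, seen as a matrix, let $\mu_B(z)$ be the unconstrained maximizer of $\mu\mapsto\Phi_v(z,B\mu)$. It is an affine function of $z$. For any finite set $G\subset\R_+^{I_v}$:
\begin{equation}\label{eq:basis}
\begin{array}{l}
\text{the maximizer of $\Phi_v(z,\cdot)$ on $\cone G$ equals $B\mu_B(z)$}\\
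\text{for some linearly independent $B\subseteq G$ with $\mu_B(z)\ge0$.}
\end{array}
\end{equation}
Indeed, by Carath\'eodory's theorem the maximizer is a combination with positive coefficients of an independent set $B$, possibly empty. It is then a local, hence global, maximizer on the span of $B$. In particular, the maximizer can be found by trying all $B$.

Now let $v$ be an inner node and let $\cS$ be a finite family of cuts at its children. Their generators are regarded as vectors of $\R^{I_v}$ by adding zeros.

\medskip
\noindent\textbf{Backward step.} Consider each linearly independent set $B$ of at most $KD^2$ generators of cuts of $\cS$. Let $\mathcal L_B$ be the linear span of $\{\mu_B(z):z\in\R^{J_v}\}$, which has dimension less than $D$. The polyhedral cone $\mathcal L_B\cap\R_+^{B}$ is pointed. Each of its extreme rays spans the intersection of $\mathcal L_B$ with a coordinate subspace, so these rays are found by examining $2^{|B|}$ subspaces. Pick a nonzero vector $\rho$ on each extreme ray and form $B\rho\in\R_+^{I_v}$. The \emph{pool} $\cP(\cS)$ is the family of all sets of at most $D$ of the vectors obtained in this way, including the empty set. Its members are cuts at $v$.

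\medskip
\noindent\textbf{Forward step.} This is the computation described in the next lemma.

\begin{lemma}\label{lem:forward}
Suppose that $(z,\theta)$ satisfies every cut of $\cP(\cS)$. Then one can compute $y\in\R^{U_v}$ and numbers $\theta_u$ such that
\begin{equation}\label{eq:split}
y_{J_v}=z,\qquad\sum_u\theta_u\le\theta,
\end{equation}
and such that, for each child $u$, the trial point $(y_u,\theta_u)$ satisfies all cuts of $\cS$ at $u$.
\end{lemma}
\begin{proof}
We first treat a subfamily $\cS'\subseteq\cS$ of at most $KD$ cuts. Let $\mathcal K_u$ be the cone generated by \emph{all} the generators of the cuts of $\cS'$ at $u$. The cone $\prod_u\mathcal K_u$ has at most $KD^2$ generators. Compute by \eqref{eq:basis} the maximizer $\lambda=B\mu_B(z)$ of $\Phi_v(z,\cdot)$ on it. Let $y$ attain the minimum in \eqref{eq:bellPhi}, and put $\theta_u=\Phi_u(y_u,\lambda_u)$.

The vector $\mu_B(z)$ lies in $\mathcal L_B\cap\R_+^B$, so it lies in the cone generated by at most $D$ extreme rays. Hence $\lambda\in\cone\Gamma$ for some $\Gamma\in\cP(\cS)$, and
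$$
\sum_u\theta_u=\Phi_v(z,\lambda)\le\cC_\Gamma(z)\le\theta .
$$
Thus \eqref{eq:split} holds. The minimizer in \eqref{eq:bellPhi} is affine in $\lambda$ and stationary, so the chain rule gives
$$
\nabla_{\lambda_u}\Phi_v(z,\lambda)=\nabla_{\lambda_u}\Phi_u(y_u,\lambda_u).
$$
The optimality condition for $\lambda$ on the product cone therefore says that each $\lambda_u$ maximizes $\Phi_u(y_u,\cdot)$ on $\mathcal K_u$. Consequently $(y_u,\theta_u)$ satisfies the cuts of $\cS'$ at $u$. Denote the vector $(y,(\theta_u)_u)$ by $\omega(\cS')$.

These vectors lie in a space of dimension $d\le K(D-1)$, so $d+1\le KD$. Apply Lemma \ref{lem:helly} to them with the following index sets: the set of all $\cS'$, and for each $\Gamma\in\cS$ the set of those $\cS'$ that contain $\Gamma$. Any $KD$ or fewer of these sets have a common element. For each $\Gamma$, the resulting point is a convex combination of vectors that satisfy $\Gamma$, so it satisfies $\Gamma$. For the same reason it satisfies \eqref{eq:split}.
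\end{proof}

\subsection{Cut selection methods}

Each node has a \emph{selector}, a deterministic procedure that works in rounds. In a round, it displays some cuts at its node and then receives a trial point that satisfies them. Nothing else is assumed about this point. At height $j$, a complete run has $R_j$ rounds, after which the selector displays nothing. A selector communicates with each child through a \emph{list}, which manages copies of the selector of that child. The two are defined together by induction on the height.

\subsubsection{Selectors}

The selector of a leaf $i$ has one round. It displays the cut $\{1\}\subset\R_+$, whose function is $f_i=\cQ_i$. The selector of a node of height $j\ge1$ is given in Figure \ref{fig:selector}. It has $N=4KR_{j-1}$ epochs of $K^2$ rounds, hence $R_j$ rounds.

\begin{figure}[ht]
\rule{\linewidth}{1pt}
\begin{flushleft}
Create a list for each child $u$ of $v$.\\
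\textbf{For} $e=1,\ldots,N$\\
\hspace*{0.5cm}Let $\cS$ be the family of cuts displayed by the lists.\\
\hspace*{0.5cm}Compute $\cP=\cP(\cS)$ and give weight 1 to each of its cuts.\\
\hspace*{0.5cm}\textbf{For} $i=1,\ldots,K^2$\\
\hspace*{1cm}Display a net of $\cP$ for the current weights.\\
\hspace*{1cm}Receive a trial point $\pi_i$ satisfying the displayed cuts.\\
\hspace*{1cm}Double the weight of each cut of $\cP$ violated by $\pi_i$.\\
\hspace*{0.5cm}\textbf{End For}\\
\hspace*{0.5cm}Compute a center $(z,\theta)$ of $\pi_1,\ldots,\pi_{K^2}$.\\
\hspace*{0.5cm}Apply the forward step to $(z,\theta)$.\\
\hspace*{0.5cm}Give $(y_u,\theta_u)$ to the list of each child $u$.\\
\textbf{End For}
\end{flushleft}
\rule{\linewidth}{1pt}
\caption{The selector of an inner node $v$.}\label{fig:selector}
\end{figure}

A \emph{net} is a subfamily of $\cP$ such that any trial point satisfying it violates at most a fraction $1/(4D)$ of the weight of $\cP$. It is computed as follows. By \eqref{eq:basis}, the point $(z,\theta)$ violates $\Gamma$ if and only if $\mu_B(z)\ge0$ and $\theta<\Phi_v(z,B\mu_B(z))$ for some independent $B\subseteq\Gamma$. This is a Boolean condition on the signs of at most $(D+1)2^D$ polynomials of degree at most two in $(z,\theta)$. Regard all these polynomials, for $\Gamma\in\cP$, as linear forms in their at most $D^2$ monomials. Evaluating the conditions on each sign vector from Lemma \ref{lem:signs} gives a list $\mathcal F$ of subsets of $\cP$ with
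\begin{equation}\label{eq:F}
|\mathcal F|\le\big((D+1)2^{D+1}|\cP|+1\big)^{D^2}.
\end{equation}
For every trial point, the set of cuts that it violates belongs to $\mathcal F$. Lemma \ref{lem:net} with $\eta=1/(4D)$ gives the net. It is nonempty, because a point with very low $\theta$ violates all of $\cP$.

A \emph{center} is a point that belongs to $\conv\{\pi_i:i\in A\}$ for every $A\subseteq[K^2]$ with $|A|>K^2-K^2/D$. Any $D$ such sets have a common element, and trial points have at most $D-1$ coordinates. So Lemma \ref{lem:helly} provides a center.

\subsubsection{Limited memory lists}

The list of a child $u$ receives $N$ trial points $(z^k,\theta^k)$, $k=1,\ldots,N$. For $a\in\R^{|J_u|+2}$, put
$$
V(a)=\{k\in[N]:\ a^\top(1,z^k,\theta^k)>0\}.
$$
At time $k$, that is, after $k$ points have arrived, all the sets $V(a)\cap[k]$ can be enumerated by Lemma \ref{lem:signs}.

The binary expansion of $k$ splits $[k]$ into consecutive intervals whose lengths are decreasing powers of two. Call them windows and denote their family by $\cW_k$. For instance, $\cW_6=\{\{1,2,3,4\},\{5,6\}\}$.

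At time $k$, let $W$ be the last window of $\cW_k$. Apply Lemma \ref{lem:net} to the sets $(V(a)\triangle V(a'))\cap W$, with unit weights on $W$ and $\eta=K^{-6}$. This gives $E_W\subseteq W$ such that, for all $a,a'$,
\begin{equation}\label{eq:window}
V(a)\cap E_W=V(a')\cap E_W\quad\Longrightarrow\quad|(V(a)\triangle V(a'))\cap W|\le K^{-6}|W|.
\end{equation}
The other windows of $\cW_k$ were treated at earlier times. Put $E^k=\bigcup_{W\in\cW_k}E_W$, and call $V(a)\cap E^k$ the \emph{type} of $a$ at time $k$.

The list holds one copy of the selector of $u$ for each type, and displays all the cuts displayed by these copies. At time $0$ there is one type, and its copy is in the initial state. At time $k\ge1$, the copy for a type is obtained as follows.
\begin{enumerate}
\item Choose a set $V(a')\cap[k]$ with $a'$ of this type. We call $a'$ the \emph{representative} of the type.
\item Duplicate the copy held at time $k-1$ for the type that $a'$ had at time $k-1$.
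\item If $k\in V(a')$, \emph{assign} $k$ to the duplicate: it receives $(z^k,\theta^k)$, unless its run is already complete.
\end{enumerate}
The copies held at time $k-1$ are then dropped from the list.

\subsubsection{The root}

At the root, a trial point is a number $\theta$ and each $\cC_\Gamma$ is a constant, which is a lower bound on $F^*$. The algorithm runs the selector of the root for its $R_\ell$ rounds. In each round it answers with the largest value of a displayed cut. At the end it takes a cut $\Gamma$ of largest value among all those displayed. It returns the maximizer $\lambda^*$ of $\Phi_{\rm root}$ on $\cone\Gamma$ and the minimizer $x^*$ of $L(\cdot,\lambda^*)$.

\medskip
\noindent\textbf{Discussion.} As with Level 1, past trial points decide which cuts enter the subproblems. Here all the points are stored, but only those indexed by $E^k$ distinguish the copies, and this set is sparser in the more distant past. The choice of $K$ balances two needs. It is small enough for exhaustive enumeration over $K$ children to cost $2^{O(\Lambda)}$. It is large enough for a factor $\Lambda^{O(D)}$, lost at each of the $\ell$ levels, to amount to only $2^{O(D\Lambda)}$.

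\section{Convergence analysis for regularized problems}\label{sec:regular}

We first check that few cuts are selected and that every instruction can be carried out. For a list of length $N$ write $N=2^p$. By \eqref{eq:param}, $p\le8K^4$.

\begin{lemma}\label{lem:counts}
The following statements hold at every node.
\begin{itemize}
\item[(i)] A list holds at most $K^{16D}$ copies at each time.
\item[(ii)] A selector displays at most $K^2$ cuts in each round, and its pools satisfy $\log|\cP|=O_D(K\log K)$.
\item[(iii)] The center of an epoch satisfies every cut of the pool. Hence the forward step applies, and a copy receives only points that satisfy the cuts it displays.
\end{itemize}
\end{lemma}
\begin{proof}
(i) By Lemma \ref{lem:signs}, at most $(2N+1)^{2D}$ sets enter the definition of $E_W$. Therefore
$$
|E_W|\le1+2D(p+2)K^6\le1+20DK^{10}\le K^{11}/3 .
$$
There are at most $p+1\le9K^4$ windows in $\cW_k$, so $|E^k|\le3K^{15}$. By Lemma \ref{lem:signs} again, there are at most $(6K^{15}+1)^D\le K^{16D}$ types.

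(ii) We use induction on the height, the case of leaves being clear. By (i), $|\cS|\le K^{16D+3}$. The backward step examines at most $(D|\cS|+1)^{KD^2}$ sets $B$, and each yields at most $2^{KD^2}$ vectors. Hence $\log|\cP|=O_D(K\log K)$. By \eqref{eq:F} and Lemma \ref{lem:net}, a net has $O_D(K\log K)$ cuts. This is at most $K^2$ for $K$ large.

(iii) In a round, the total weight grows by a factor of at most $1+1/(4D)$. If a cut is violated by $m$ points of the epoch, then $2^m\le|\cP|(1+1/(4D))^{K^2}$. So, for $K$ large,
$$
m\le\log|\cP|+\frac{K^2}{2D}<\frac{K^2}{D}.
$$
The center is thus a convex combination of points that satisfy the cut, and it satisfies the cut too. The last assertion follows from Lemma \ref{lem:forward}.
\end{proof}

Next we show that every halfspace is followed closely by some copy, although the list never knows which halfspace matters. Let $C_k(a)\subseteq[k]$ be the set of indices assigned, over its whole history, to the copy held at time $k$ for the type of $a$. This set depends on $a$ only through that type. If $a'$ is its representative, then
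\begin{equation}\label{eq:assign}
C_k(a)=C_{k-1}(a')\cup\big(V(a')\cap\{k\}\big),\qquad C_0(a)=\emptyset.
\end{equation}

\begin{lemma}\label{lem:track}
For every $a$, we have $|C_N(a)\triangle V(a)|\le(p+1)K^{-6}N$.
\end{lemma}
\begin{proof}
Let $W=\{k_0+1,\ldots,k\}$ be the last window of $\cW_k$, and let $2^i$ be its length. We show by induction on $k\ge 1$ that, for all $a$,
\begin{equation}\label{eq:ind}
C_k(a)\cap[k_0]=C_{k_0}(a),\qquad|(C_k(a)\triangle V(a))\cap W|\le(i+1)K^{-6}2^i .
\end{equation}
The case $k=N$ is the lemma.

Let $a'$ be the representative of the type of $a$ at time $k$. Since $\cW_k=\cW_{k_0}\cup\{W\}$, the sets $V(a)$ and $V(a')$ agree on $E^{k_0}$ and on $E_W$. The first fact gives $C_{k_0}(a')=C_{k_0}(a)$.

The family $\cW_{k-1}$ consists of $\cW_{k_0}$ followed by windows $W_{i-1},\ldots,W_0$, where $W_m$ has length $2^m$ and ends at $k-2^m$. If $i=0$ there are no such windows. Apply \eqref{eq:ind} to $a'$ at the times $k-1,k-2,k-4,\ldots,k-2^{i-1}$ in turn. We get $C_{k-1}(a')\cap[k_0]=C_{k_0}(a')$, which with \eqref{eq:assign} proves the first part of \eqref{eq:ind}. We also get
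$$
|(C_{k-1}(a')\triangle V(a'))\cap W_m|\le(m+1)K^{-6}2^m,\qquad m=0,\ldots,i-1.
$$
By \eqref{eq:assign}, the sets $C_k(a)$ and $V(a')$ agree at the index $k$. Summing over $m$, they differ in at most $iK^{-6}2^i$ indices of $W$. By \eqref{eq:window}, $V(a')$ and $V(a)$ differ in at most $K^{-6}2^i$ indices of $W$. This proves the second part.
\end{proof}

A trial point $(z,\theta)$ is \emph{below} a function $h$ if $\theta<h(z)$. The next statement is the heart of the analysis.

\begin{prop}\label{prop:main}
Let $v$ have height $j$, and let $h\le\cQ_v$ be affine. In any complete run of the selector of $v$, at least $R_j/(2D)$ of the trial points received are not below $h$.
\end{prop}
\begin{proof}
At a leaf, the only trial point has $\theta\ge\cQ_v(z)\ge h(z)$. Let $j\ge1$, assume the statement at height $j-1$, and put $R=R_{j-1}$, so that $N=4KR$.

\emph{Step 1: the lists.} Let $u$ be a child and let $h_u\le\cQ_u$ be affine. We claim that fewer than $N/(2K)$ of the points given to the list of $u$ are below $h_u$. The indices of the points below $h_u$ form a set $V(a)$. By Lemma \ref{lem:track} and $K>72D$,
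\begin{equation}\label{eq:close}
|C_N(a)\triangle V(a)|\le9K^{-2}\cdot4KR<\frac{R}{2D}.
\end{equation}
Suppose that $|V(a)|\ge N/(2K)=2R$. Then $|C_N(a)|>R$, and the first $R$ indices of $C_N(a)$ form a complete run of the selector of $u$. By the induction hypothesis, at least $R/(2D)$ of them are outside $V(a)$. This contradicts \eqref{eq:close}.

\emph{Step 2: splitting $h$.} By \eqref{eq:bellQ}, the function $y\mapsto\sum_u\cQ_u(y_u)-h(y_{J_v})$ is nonnegative on $\R^{U_v}$. It is strongly convex, so it has a minimizer $\bar y$. By the subdifferential sum rule, there are affine functions $h_u\le\cQ_u$, exact at $\bar y_u$, such that $\sum_uh_u(y_u)-h(y_{J_v})$ has zero gradient. Its value at $\bar y$ is nonnegative. Hence
\begin{equation}\label{eq:hsplit}
h(y_{J_v})\le\sum_uh_u(y_u)\qquad\text{for all }y\in\R^{U_v}.
\end{equation}

\emph{Step 3: counting.} If the center $(z,\theta)$ of an epoch is below $h$, then \eqref{eq:split} and \eqref{eq:hsplit} give $\sum_u\theta_u<\sum_uh_u(y_u)$. So the list of some child $u$ receives a point below $h_u$. There are at most $K$ children, and by Step 1 this happens in fewer than $N/2$ epochs.

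In each of the other epochs, at least $K^2/D$ trial points are not below $h$. Otherwise the center would be a convex combination of points below $h$, and would itself be below $h$. In total, at least $NK^2/(2D)=R_j/(2D)$ points are not below $h$.
\end{proof}

It remains to control the numbers. The \emph{data} are the coefficients of the $L_i$. A polynomial with integer coefficients has \emph{size} at most $s$ if its degree is at most $s$ and the absolute values of its coefficients sum to at most $2^s$.

\begin{lemma}\label{lem:size}
The algorithm can be implemented with additions, subtractions, multiplications and sign tests, its output being given as fractions. Every number computed is then the value at the data of an integer polynomial of size $2^{O(\Lambda)}$.
\end{lemma}
\begin{proof}
Store each vector or matrix as an array of numerators with one common denominator, and let its size be the largest size of these polynomials. Compute determinants without division, by Berkowitz's algorithm \cite{berkowitz}. For a matrix of order $m$, it uses $m^{O(1)}$ operations, and its intermediate values are polynomials of size $m^{O(1)}$ in the entries. Linear independence is tested with Gram determinants. Solutions of linear systems and kernel vectors are given by Cramer's rule.

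The coefficient arrays of the $\Phi_v$ have size at most some $s_0=2^{O(\Lambda)}$, which we take larger than $K$ and than the logarithm of the dimensions of all arrays. Apart from these arrays and the final computation of $x^*$, only three kinds of operation occur:
\begin{itemize}
\item assembling at most $K^3$ arrays, or parts of them, into one;
\item adding or multiplying two arrays;
\item the linear algebra just described, in order at most $K^3$.
\end{itemize}
Applied to arrays of size at most $s$, with $s\ge s_0$, each gives arrays of size $K^{O(1)}s$.

A generator at height $j$ is obtained from generators at height $j-1$ and from $\Phi_v$ by a composition of bounded depth of such operations. So all generators have size $K^{O(\ell)}s_0$, and so do the trial points at the root. By Lemmas \ref{lem:helly} and \ref{lem:forward}, a trial point at height $j-1$ is obtained by a composition of bounded depth from trial points at height $j$, generators, and the functions $\Phi$. Earlier rounds affect only \emph{which} arrays are combined, so sizes do not grow with the number of rounds. All trial points thus have size $K^{O(\ell)}s_0$, which is $2^{O(\Lambda)}$ by \eqref{eq:param}.

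The same bound holds for $\lambda^*$ and for the quantities whose signs are tested. Weights and counters are integers with $2^{O(\Lambda)}$ digits. Finally, $x^*$ comes from one linear system of order at most $DM$, which multiplies the size by $2^{O(\Lambda)}$.
\end{proof}

\begin{thm}[Exact convergence for regularized problems]\label{thm:reg}
Let (H2) hold with $\Lambda\ge\Lambda_0(D)$. After $2^{O(D\Lambda)}$ operations, the algorithm returns a saddle point $(x^*,\lambda^*)$ of $L$, where $x$ is free and $\lambda\ge0$. In particular, $x^*$ solves \eqref{eq:reg}.
\end{thm}
\begin{proof}
Apply Proposition \ref{prop:main} to the root and the constant $h=F^*$. Some trial point has $\theta\ge F^*$. It is the value of a displayed cut, and no cut exceeds $F^*$. Hence $\min_xL(x,\lambda^*)=F^*$. If $\bar x$ solves \eqref{eq:reg}, then
$$
F^*\le L(\bar x,\lambda^*)\le\max_{\lambda\ge0}L(\bar x,\lambda)=F^*.
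$$
So $(\bar x,\lambda^*)$ is a saddle point, and $\bar x=x^*$ by strong convexity.

Let $t_j$ be the largest cost of initializing a selector of height $j$ or of advancing it by one round. Such a step initializes or advances, once each, at most $K\cdot K^{16D}$ copies of height $j-1$. By Lemma \ref{lem:counts}, its other costs are bounded as follows, up to a factor $M^{O(1)}$ for handling long vectors.
\begin{itemize}
\item The pool and the net cost $2^{O_D(K\log K)}$.
\item The center costs $2^{K^2}K^{O(D^2)}$.
\item The forward step computes $2^{O_D(K\log K)}$ vectors $\omega(\cS')$, each by trying at most $2^{KD^2}$ sets $B$. It then applies Lemma \ref{lem:helly} in dimension less than $KD$. Its cost is $2^{O_D(K^3\log K)}$.
\item The sets $V(a)\cap[k]$, the sets $E_W$ and the types cost $N^{O(D)}=2^{O(D\Lambda)}$.
\end{itemize}
For $K$ large, the first three costs are at most $2^{K^4}\le2^{16\Lambda}$.

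States are never overwritten. A step writes a new record, which holds the data of the selector and of its lists, with pointers to the states of the copies. Writing it costs $2^{O(D\Lambda)}$, and duplicating a copy means duplicating a pointer. Therefore
$$
t_j\le K^{16D+1}t_{j-1}+2^{O(D\Lambda)}.
$$
By \eqref{eq:param}, $t_\ell=2^{O(D\Lambda)}$. The root performs $R_\ell\le2^{8\Lambda}$ rounds, and the computations done at the root outside the selector cost $2^{O(\Lambda)}$ in all.
\end{proof}

\section{Convergence analysis for convex quadratic programs}\label{sec:general}

We use two results on tree decompositions. For fixed $w$, a decomposition of width at most $w$ of a graph with $\nu$ vertices can be found in linear time if one exists \cite{bodlaender}. It can be turned in polynomial time into a rooted binary decomposition of width at most $3w+2$ and depth $O(\log\nu)$ \cite{bh}. The proof below also uses two classical devices, the splitting of a sparse semidefinite matrix along bags \cite{agler} and Tikhonov regularization of the KKT conditions \cite{cps}. We prove what we need of both.

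\begin{thm}[Strong polynomiality in bounded treewidth]\label{thm:main}
Fix $w\ge1$. There is a deterministic algorithm that, given a problem \eqref{eq:qp} satisfying (H1), returns an optimal solution or correctly reports that the problem is infeasible or unbounded. It uses at most $C(w)\,\nu^{O(w)}$ operations, where $C(w)$ depends only on $w$. On rational data, all the numbers it computes have encoding length polynomial in that of the input.
\end{thm}
\begin{proof}
Compute a rooted binary decomposition of the KKT graph with depth $O(\log\nu)$ and bags of size at most $3w+3$. The \emph{top bag} of a vertex is the bag nearest to the root that contains it.

\emph{Step 1: local costs.} Eliminate the variables of $x^\top Px$ by completing squares, in order of nonincreasing depth of their top bags. We maintain the property that the current matrix $S$ is positive semidefinite and that $S_{jj'}\ne0$ only if $j$ and $j'$ share a bag.

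When $j$ is eliminated, any remaining variable $j'$ that shares a bag with $j$ lies in the top bag $\tau$ of $j$. Indeed, $\tau$ is on the path from the shared bag to the top bag of $j'$. If $S_{jj}=0$, then row $j$ is zero. Otherwise we split off $(\sum_{j'}S_{jj'}x_{j'})^2/S_{jj}$, which involves only variables of $\tau$, and the property is preserved.

Assigning $c_jx_j$ to the top bag of $j$, we have written the objective as a sum of convex quadratic functions, one for each bag, in the variables of that bag. The entries of $S$ are ratios of minors of $P$. We clear the denominators by multiplying the objective by a positive number.

\emph{Step 2: local constraints.} Assign each nonzero $A_{ij}$ to one bag containing $i$ and $j$. For each bag $\tau$ and each constraint $i\in\tau$, introduce a variable $s_{\tau i}$ and the equation
$$
s_{\tau i}=\sum_{j:\ A_{ij}\text{ assigned to }\tau}A_{ij}x_j+\sum_{\tau'\text{ child of }\tau,\ i\in\tau'}s_{\tau'i},
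$$
written as two inequalities. Replace constraint $i$ by $s_{\tau i}\le b_i$ at its top bag. With $x$ now denoting all the variables, we have an equivalent problem
\begin{equation}\label{eq:local}
\min_x\ \Big\{q(x)=\sum_{i=1}^Mq_i(x_{J_i})\;:\;g_i(x_{J_i})\le0,\ i=1,\ldots,M\Big\},
\end{equation}
with $q_i$ convex quadratic and $g_i$ affine. A bag $\tau$ contributes one cost term, for which $g_i=0$ and $J_i$ is the set of original variables in $\tau$. It also contributes at most $3|\tau|$ constraint terms, for which $q_i=0$ and $J_i$ is the set of variables of the inequality.

\emph{Step 3: the hierarchy.} For each bag $\tau$, from the leaves upwards, arrange its terms in a balanced binary tree. Join this tree successively with the hierarchies of the children of $\tau$. The final height is $O(\log\nu+\log(w+1))$.

Below a node created for $\tau$ lie some terms of $\tau$ and all the terms of the subtrees of some children of $\tau$. An original variable that occurs both below this node and elsewhere belongs to $\tau$, because its bags form a subtree. A variable $s_{\tau''i}$ occurs only at $\tau''$ and, if $i$ is in the parent bag, at that parent. So every state variable of the node is an original variable of $\tau$, or has the form $s_{\tau i}$ or $s_{\tau'i}$ with $i\in\tau$ and $\tau'$ a child of $\tau$. The same is true of the leaves. There are at most $3|\tau|$ such variables. Hence (H2)(b) holds with $D=9w+11$ and $\Lambda=O(\log\nu)+\Lambda_1(w)$, where $\Lambda_1(w)\ge\Lambda_0(D)$ depends only on $w$.

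\emph{Step 4: regularization.} For $\varepsilon>0$, the functions
$$
L_i(x_{J_i},\lambda_i)=q_i(x_{J_i})+\varepsilon\|x_{J_i}\|^2+\lambda_ig_i(x_{J_i})-\varepsilon\lambda_i^2
$$
satisfy (H2)(a). Let $G$ be the Jacobian of $g=(g_i)_i$. Let $\Delta$ be the positive diagonal matrix that counts the sets $J_i$ containing each variable. The saddle point $(x,\lambda)=(x(\varepsilon),\lambda(\varepsilon))$ satisfies
\begin{equation}\label{eq:kkt}
\begin{array}{c}
\nabla q(x)+2\varepsilon\Delta x+G^\top\lambda=0,\\[2pt]
\lambda\ge0,\qquad g(x)-2\varepsilon\lambda\le0,\qquad\lambda^\top(g(x)-2\varepsilon\lambda)=0.
\end{array}
\end{equation}
For $\varepsilon=0$ these are the KKT conditions of \eqref{eq:local}. They characterize optimality, since the problem is convex and its constraints are linear.

Suppose that they have a solution $(\bar x,\bar\lambda)$. Subtract the two stationarity equations and multiply by $x-\bar x$. By convexity of $q$,
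$$
2\varepsilon\,x^\top\Delta(x-\bar x)+(\lambda-\bar\lambda)^\top(g(x)-g(\bar x))\le0.
$$
The sign and complementarity conditions give $(\lambda-\bar\lambda)^\top(g(x)-2\varepsilon\lambda-g(\bar x))\ge0$. Therefore
$$
x^\top\Delta(x-\bar x)+\lambda^\top(\lambda-\bar\lambda)\le0,
$$
and $(x(\varepsilon),\lambda(\varepsilon))$ is bounded independently of $\varepsilon$. Conversely, if this pair has a finite limit as $\varepsilon\downarrow0$, then by \eqref{eq:kkt} the limit satisfies the KKT conditions.

\emph{Step 5: a symbolic run.} Run the algorithm of Theorem \ref{thm:reg} with $\varepsilon$ as an indeterminate. Each number is a polynomial in $\varepsilon$, and its sign is taken to be that of its lowest nonzero coefficient. Any finite initial part of this run coincides with the ordinary run for all small enough $\varepsilon>0$. So the run ends within $2^{O(D\Lambda)}$ steps. It returns rational functions that equal $(x(\varepsilon),\lambda(\varepsilon))$ for all small $\varepsilon>0$.

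By Lemma \ref{lem:size}, the degrees in $\varepsilon$ are $2^{O(\Lambda)}$, so each step costs $2^{O(\Lambda)}$ operations on coefficients. The total is $2^{O(D\Lambda)}\le C(w)\nu^{O(w)}$.

A rational function that is bounded as $\varepsilon\downarrow0$ has a limit, and both boundedness and the limit can be read from its lowest order terms. By Step 4, either all limits are finite and give an optimal solution, or there is no optimal solution. In the second case, run the method again with zero objective. It finds a solution exactly when \eqref{eq:qp} is feasible. If it does, the problem is unbounded, because a quadratic function that is bounded below on a nonempty polyhedron attains its minimum there (the Frank--Wolfe theorem, see \cite{cps}).

For rational input, we first scale the data to integers. After Step 1, the coefficients of the $L_i$ are integer polynomials of degree at most one in $\varepsilon$, of polynomial encoding length $\beta$. By Lemma \ref{lem:size}, every coefficient computed has length at most $2^{O(\Lambda)}\beta$. For fixed $w$, this is polynomial in the length of the input.
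\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Multistage problems}

The stochastic version of \eqref{eq:dp} is posed on a finite scenario tree. Each node carries a decision in $\R^n$. It also carries a convex quadratic cost and linear constraints, which involve this decision and that of the parent node.

\begin{cor}\label{cor:dp}
For fixed $n$, problem \eqref{eq:dp} with $m$ constraints in total can be solved exactly in strongly polynomial time, with $C(n)(T+m)^{O(n)}$ operations. The same holds on an explicitly given scenario tree, with $T$ replaced by the number of nodes.
\end{cor}
\begin{proof}
Give each stage, or node, the bag made of its variables and those of its parent. For each of its constraints, attach a copy of this bag with the constraint added. This is a tree decomposition of width at most $2n$, and Theorem \ref{thm:main} applies.
\end{proof}

The corollary covers linear-quadratic control with fixed state and input dimensions, time-varying dynamics, and arbitrary polyhedral constraints on the state and input of each stage. It also covers the inventory problem of \cite{guigues} with convex quadratic costs added. The same is true of the portfolio problem of \cite{guigues} with convex quadratic risk and transaction costs, when the number of assets is fixed.

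Theorem \ref{thm:main} allows somewhat more. A stage may have any number of further variables with separable convex quadratic costs and individual bounds, provided that together they appear in only a fixed number of other constraints, all of that stage. One adds these constraints to the bag of the stage, and attaches an enlarged copy of the bag for each further variable and its bounds. An example is hydrothermal scheduling with fixed numbers of reservoirs and of demand constraints per stage, and arbitrarily many thermal units.

\subsection{Complementarity problems}

\begin{cor}
Fix $w\ge1$. Let $H$ be a square matrix with $H+H^\top$ positive semidefinite. Suppose that the graph joining $i\ne j$ when $H_{ij}\ne0$ or $H_{ji}\ne0$ has treewidth at most $w$. In strongly polynomial time, one can find $x$ with
$$
x\ge0,\qquad Hx+r\ge0,\qquad x^\top(Hx+r)=0,
$$
or decide that there is none.
\end{cor}
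\begin{proof}
Minimize the convex function $x^\top(Hx+r)$ subject to $x\ge0$ and $Hx+r\ge0$. In each bag, replace the index $j$ by the variable $x_j$ and the two constraints of index $j$. This shows that the KKT graph has treewidth at most $3w+2$. The complementarity problem is solvable exactly when the optimal value is zero, and any minimizer then solves it.
\end{proof}

\section{Conclusion}

For a fixed number of variables per stage, a cutting method with a suitable selection rule solves convex quadratic dynamic programs exactly, with a polynomial bound that does not involve the coefficients. The same holds for all convex quadratic programs of fixed treewidth. The threshold $\Lambda_0(D)$ and the constants in the exponent are very large, and we make no claim of practical efficiency. The proof leaves three questions open.
\begin{itemize}
\item Can the degree of the polynomial be made independent of $w$? In our proof the dependence comes from the lists, through the number of types and the enumeration of the sets $V(a)$.
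\item Can a comparable bound be reached with cuts for the usual cost-to-go functions only, without blocks of stages?
\item Is there an analogue for deciding feasibility under convex quadratic constraints? Our forward step relies on the Lagrangian having degree two, so it does not apply to them.
\end{itemize}

\end{document}
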